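# Self-Improving Sorting from Rankings Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-improving sorter learns from past inputs to sort future ones at a cost close to the entropy $H$ of their ranking. Existing sorters compare new numbers with stored ones, which is impossible when each input is a different person's preferences. We show that the numbers are not needed. We give a deterministic algorithm that sees only rankings and, on every sequence of inputs, uses almost as few comparisons as the best finite-state model uses bits. For an unknown mixture of $m$ product distributions on $n$ items, it needs $(1+\epsilon)H+6n+O(\epsilon^{-1}\log mn)$ expected comparisons, with $(mn)^{O(1/\epsilon)}$ training rankings and computation. A second algorithm, also using only rankings, has optimal expected running time $O(n+H)$ whenever $m\le n^{0.49}$. The best published bound for mixtures is $O(n\log m+H)$, and it requires numerical inputs.

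## 1 Introduction

Suppose that users arrive one at a time and that we must find each user's ranking of $n$ items by pairwise comparisons. If rankings have entropy $H$, then about $H$ comparisons per user are necessary, and $H+2n$ suffice for an algorithm that knows the distribution and has unlimited computation (Fredman, 1976; Moran and Yehudayoff, 2016). The learning problem is to approach this bound in polynomial time from polynomially many past users.

Ailon et al. (2011) solved the corresponding problem for lists of independent numbers. Their sorter stores quantiles of past inputs and compares each new number with them. This has no counterpart for preferences: one cannot ask whether Alice likes one film more than Bob liked another. The method also fails for numerical inputs that are reported on different unknown scales. It is therefore natural to ask whether self-improvement is possible from rankings alone. We know of no earlier answer, even for a single arbitrary product distribution.

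We answer this question affirmatively, in three steps. (i) We show that any probabilistic automaton for the sorted list can be turned, in polynomial time, into a sorter whose number of comparisons exceeds the automaton's code length by at most $2n$. (ii) We obtain a sorter that competes with all automata on arbitrary input sequences, and hence attains the entropy with leading constant $1+\epsilon$ for every polynomial-size mixture of product distributions. (iii) We attain the optimal running time, with no term depending on $m$, for mixtures of up to $n^{0.49}$ components.

## 2 Related Work

Self-improving algorithms are an early instance of data-driven algorithm design (Gupta and Roughgarden, 2017). For product distributions, Ailon et al. (2011) achieve expected time $O((n+H)/\epsilon)$ with space $O(n^{1+\epsilon})$. They also show that arbitrary distributions require exponential space. Cheng, Jin and Yan (2020) achieve $O((n\log m+H)/\epsilon)$ for mixtures of $m$ product distributions and ask for an improvement. Their bound is no better than mergesort once $m=n^{\Omega(1)}$. Cheng, Chiu, Jin and Wong (2020) treat hidden groups of dependent inputs, a model incomparable with ours. All of these sorters use stored input values.

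A second line of work compares only the current items but is given the distribution or other side information. Fredman (1976) and Moran and Yehudayoff (2016) use insertion sort weighted by the probabilities of partial rankings. These probabilities are sums over exponentially many permutations. Peters and Procaccia (2021) apply average-case sorting to preference elicitation under given Mallows and Plackett–Luce models. Kahn and Kim (1995) are given a partial order, and Bai and Coester (2023) are given predictions. Our first algorithm is Fredman's, except that the sums run over all words instead of permutations. This keeps his bound and makes the sums tractable.

To learn an automaton we use the parsing of Ziv and Lempel (1978). Lemma 1 adapts its standard analysis (Plotnik, Weinberger and Ziv, 1992). Compression has been used in a similar spirit for prefetching (Vitter and Krishnan, 1996) and for sorting one sequence with repeated keys (Gagie, 2005). Our second algorithm uses fragment chaining from sequence alignment (Eppstein et al., 1992). The quantiles of Ailon et al. appear only in our analysis.

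## 3 Setup

**Notation:** Write $[n]=\{1,\dots,n\}$. Logarithms are in base 2. A *ranking* $\pi$ is a word that lists each item of $[n]$ once. For a word $\omega$, the word $\omega|_V$ is obtained by deleting the letters outside $V$. Constants in $O(\cdot)$ are absolute.

**Mixture Model:** A user has a hidden type $Z\in[m]$. Given $Z$, the hidden scores $X_1,\dots,X_n\in\mathbb R$ are independent, with arbitrary laws depending on the type and the item. The ranking $\pi$ orders the items by score, with ties broken by index. We call its law an *$m$-mixture*. Mixtures of Plackett–Luce models and of independent Thurstone models are special cases.

**Automata:** An *automaton* $Q$ is a finite Markov chain with a start state and a halting state. Each transition prints one letter or nothing, and parallel transitions are allowed. The probabilities leaving a state sum to at most one, and nothing leaves the halting state. We write $Q(\omega)$ for the probability of halting with output $\omega$. The output need not be a ranking.

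**Task:** A sorter must always output $\pi$, and its only access to $\pi$ is to ask whether one item precedes another. It may train on earlier rankings, which it can obtain by mergesort. It never sees types or scores. Expected costs refer to a fresh input after training and include the randomness of training. We write $H$ for the entropy of $\pi$. Time is measured on a randomized word RAM.

## 4 Algorithms

Both sorters use *weighted search*. Given ordered answers with weights $p_g$ summing to at most one, it finds the correct answer $g$ with at most $\log(1/p_g)+2$ threshold questions (Proposition 2).

### 4.1 Phrase-Sort

For an automaton $Q$ over $[n]$ and an ordering $\tau$ of $[k]$, define
$$F_k(\tau)=\sum_{\omega:\ \omega|_{[k]}=\tau}Q(\omega).$$
In this sum, letters larger than $k$ may be repeated or missing.

> **Algorithm 1: Insert($Q$).** Start with the empty word $\tau$. For $k=1,\dots,n$:
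> 1. Let $\tau^g$ be $\tau$ with item $k$ inserted in gap $g$.
> 2. Give gap $g$ the weight $F_k(\tau^g)/F_{k-1}(\tau)$, or $1/k$ if the denominator is zero.
> 3. Find the correct gap $g$ by weighted search and set $\tau=\tau^g$.

Next we describe how the automaton is learned. A *dictionary* over an alphabet $\Sigma$ is a finite prefix-closed set $D$ of words containing the empty word. Let $\#$ be an end marker. A *phrase* is a word $va\notin D$ with $v\in D$ and $a\in\Sigma\cup\{\#\}$. There are $|\Sigma||D|+1$ phrases, and every word followed by $\#$ splits uniquely into phrases.

Let $\nu(v)$ count the phrases that begin with $v$. The automaton $Q_D$ has the words of $D$ as its non-halting states and starts at the empty word. At $v$ it chooses $a$ with probability $\nu(va)/\nu(v)$. If $a=\#$, it halts. Otherwise it prints $a$ and moves to $va$, or to the empty word if $va\notin D$. Thus $Q_D$ draws uniformly random phrases until one ends in $\#$. To *update* $D$ with $\omega$, add to $D$ all phrases of $\omega\#$ except the last.

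> **Algorithm 2: Phrase-Sort.** Start with $D$ containing only the empty word. Sort each input with Insert($Q_D$), then update $D$ with the ranking found.

### 4.2 Anchor-Sort

The second sorter replaces stored numbers by items of the current input. Suppose that a set $R$ of $r$ items is already sorted, and fix a past ranking, called a *reference*. Represent $j\in R$ by the *point* $(x,y)$ that gives its position within $R$ in the current ranking and in the reference. A *chain* is a set of points increasing in both coordinates. The items of a chain have the same order in both rankings, so they can be searched with trees built in advance.

We want a chain without long gaps. A *dyadic interval* is a set $\{a2^s+1,\dots,(a+1)2^s\}\subset[r]$ with integers $a,s\ge0$. For a dyadic interval $I$, the *cost* $\Psi_I(C)$ is the total length of its dyadic subintervals that contain no $x$-coordinate of $C$.

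Let $L_1,L_2,L_3$ be the smallest powers of 4 that are at least $(\log\log n)^4$, $\log^4n$ and $\sqrt n\log^3n$, respectively. Dyadic intervals of length $L_3$ are *blocks*, and $\Psi(C)$ is the sum of $\Psi_I(C)$ over blocks. For $k=1,2$, dyadic intervals of length $L_k$ are *$k$-chunks*, and $w_k=\lceil L_k^{2/3}\rceil$. Each $k$-chunk $[x_0,x_1]$ and integer $a$ define a *cell*
$$\{(x,y):\ x_0+5w_k\le x\le x_1-5w_k,\quad aw_k\le y-x\le(a+4)w_k\}.$$
The following routine concatenates short chains, called *fragments*, into longer chains.

> **Algorithm 3: Align(block, reference).**
> 1. Begin with one fragment for each point whose $x$-coordinate is in the block.
> 2. For $k=1,2$:
>    - In each nonempty cell of each $k$-chunk $I$, find a chain of least cost $\Psi_I$ among the concatenations of fragments contained in the cell.
>    - Replace the fragments by those chains that have at least $L_k^{3/4}$ points.
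>    - Add each original point as a fragment, independently with probability $L_k^{-1/2}$.
> 3. Return a chain of least cost on the block among the concatenations of fragments whose $y$-coordinates all lie in the block.

The outputs for different blocks together form a chain $C$. The *anchor* $Y_i$ of an item $i$ is the last item of $C$ that equals or precedes $i$, or $0$ if there is none. Items with a common anchor form a *bucket*.

In training, we store $J=\lceil n^{0.49}\log n\rceil$ independent rankings as references. We also draw sets $[n]=U_0\supset\dots\supset U_{\ell^*}$, where $\ell^*=\lceil\log\log n\rceil$ and each set keeps each item of the previous one independently with probability $1/2$. If $|U_{\ell^*}|<n/(4\log n)$, or if $n$ is below an absolute constant, we simply use mergesort.

> **Algorithm 4: Anchor-Sort.** Mergesort $U_{\ell^*}$. For $\ell=\ell^*-1,\dots,0$, with $U=U_\ell$ and $R=U_{\ell+1}$:
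> 1. For each reference, run Align on $\lceil\log^3n\rceil$ independent uniformly random blocks. Select the reference of least average cost.
> 2. Run Align afresh on all blocks with this reference, obtaining a chain $C$.
> 3. Find $Y_i$ for each $i\in U$, in order of index, by weighted search.
> 4. Mergesort each bucket of $U$ and concatenate the results.

Step 3 determines the word $\omega=((i,Y_i))_{i\in U}$ over the alphabet $U\times(U\cup\{0\})$, one letter at a time. Its weights come from a dictionary for level $\ell$. To build it, draw $t$ uniformly from $[T]$, for a polynomial $T$ fixed in the proof. Run Steps 1 and 2 on $t-1$ fresh training rankings and update the dictionary with their words. During the search, answer $j$ has the probability of the letter $(i,j)$ at the current state of $Q_D$. The answers $j\in\{0\}\cup R$ are ordered as in the reference, with $0$ first. We precompute a search tree for every state, item and reference.

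## 5 Analysis of the Algorithms

### 5.1 Number of Comparisons

Our first result turns a code into a sorter.

**Theorem 1.** *Let $Q$ be an automaton over $[n]$ with rational probabilities. Insert($Q$) sorts every ranking $\pi$ with at most $\log(1/Q(\pi))+2n$ comparisons, in time polynomial in $n$ and the size of $Q$.*

The next theorem removes the need to know $Q$. It makes no statistical assumption.

**Theorem 2.** *For all rankings $\pi_1,\dots,\pi_T$, every automaton $Q$ with $S$ states, and every $\epsilon\in(0,1]$, Phrase-Sort makes at most*
$$(1+\epsilon)\sum_{t=1}^T\log\frac1{Q(\pi_t)}+T\big(2n+\log(3n^2T)\big)+(3n^2S)^{2+1/\epsilon}$$
*comparisons in total. It runs in time polynomial in $n$ and $T$.*

The algorithm is not told $S$ or $\epsilon$. On a longer sequence, restarting every $T$ inputs keeps its memory bounded, and the theorem applies to each segment. To apply the theorem to mixtures, we show that they are dominated by small automata.

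**Proposition 1.** *For every $m$-mixture $P$ there is an automaton $Q$ with $mn+2$ states such that $Q(\pi)\ge4^{-n}P(\pi)$ for all rankings $\pi$.*

**Corollary 1.** *Let rankings be i.i.d. from an arbitrary law $P$ with entropy $H$, and let $\epsilon\in(0,1]$. Using $(mn)^{O(1/\epsilon)}$ training rankings and computation, one can sort a fresh ranking with at most*
$$(1+\epsilon)\Big(H+\inf_{P'}\mathrm{KL}(P\,\|\,P')\Big)+6n+O(\epsilon^{-1}\log mn)$$
*expected comparisons, where $P'$ ranges over $m$-mixtures.*

No separation between the types is needed. The types may even be chosen adaptively. Indeed, Proposition 1 with uniform mixture weights gives $\log(1/Q(\pi))\le\log(1/P_z(\pi))+2n+\log m$ for every component $P_z$. Theorem 2 therefore compares Phrase-Sort with a sorter that is told each user's type.

### 5.2 Running Time

Phrase-Sort spends polynomial time choosing each comparison. The second algorithm spends constant time on average.

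**Theorem 3.** *Let rankings be i.i.d. from an unknown $m$-mixture with $m\le n^{0.49}$. After training with $n^{O(1)}$ rankings, time and space, Anchor-Sort sorts a fresh ranking in expected time $O(n+H)$.*

The proof has three parts. First, low entropy forces many items to have nearly the same score for two users of the same type. These items form a chain with short gaps, although the algorithm cannot tell which items they are. Second, Align finds some comparably good chain in linear time. Third, anchors in *any* chain with short gaps are predictable, so it does not matter whether Align finds the intended chain.

By Markov's inequality, a training run achieves twice the bound with probability at least $1/2$. Training $O(\log n)$ times and selecting the fastest sorter on polynomially many held-out rankings makes the bound hold with probability $1-1/n$ over training.

## 6 Optimality and Limitations

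The answers received by a sorter form a prefix code that determines $\pi$, so it needs at least $H$ expected comparisons. It also needs $n-1$ comparisons to certify a ranking. Hence Theorem 3 is optimal up to a constant, and the coefficient of $H$ in Corollary 1 cannot be less than one.

The amount of training must grow with $m$. Take a uniform mixture of $m$ independent uniformly random rankings, so that $H\le\log m$. After $m/2$ samples, the next type is unseen with probability at least $1/2$. Any sorter then needs $\frac12\log n!$ comparisons on average.

Two limitations remain. Our training and space bounds are larger polynomials than those of the sorters that use values. Also, for $m>n^{0.49}$ we prove only the comparison bound, with polynomial running time.

## Appendix A: Outline

Appendices B and C derive the results of Sections 5.1 and 5.2 from the lemmas in Appendix D. Appendix E records the standard bounds that we use.

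## Appendix B: Proofs for Section 5.1

*Proof of Theorem 1.* A word whose restriction to $[k]$ is $\tau^g$ has restriction $\tau$ to $[k-1]$, and different gaps give disjoint sets of words. Thus $\sum_gF_k(\tau^g)\le F_{k-1}(\tau)$, and the weights sum to at most one. Each threshold question is one comparison. If $Q(\pi)>0$, the number of comparisons is at most
$$\sum_{k=1}^n\left(\log\frac{F_{k-1}(\pi|_{[k-1]})}{F_k(\pi|_{[k]})}+2\right)\le\log\frac1{Q(\pi)}+2n,$$
because $F_0\le1$ and $F_n(\pi)=Q(\pi)$.

To compute $F_k$, delete the states from which halting is impossible. (If the start state is among them, then $F_k=0$.) Let $M_a$ be the matrix of transitions that print $a$. Let $E$ be the matrix of transitions that print nothing or a letter larger than $k$. The halting state is reachable from every state and has no outgoing transitions, so $G=\sum_{j\ge0}E^j=(\mathrm{Id}-E)^{-1}$ exists. Then $F_k(\tau)$ is the (start, halt) entry of $GM_{\tau_1}G\cdots M_{\tau_k}G$, which can be computed exactly in polynomial time. ∎

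*Proof of Theorem 2.* Each $Q_D$ has at most $nT+2$ states, and its probabilities are ratios of polynomially bounded integers. Apply Theorem 1 to each input, sum, and use Lemma 1 with $|\Sigma|=n$. ∎

*Proof of Proposition 1.* Take $q_i^z(b)$ from Lemma 2 with $V=[n]$. From the start state, move silently to $(z,1)$ with probability $\Pr(Z=z)$. At $(z,b)$, print $i$ and stay with probability $q_i^z(b)/2$. With the remaining probability $1/2$, move silently to $(z,b+1)$, or halt if $b=n$.

A run that prints $\pi$ has $n$ printing steps and $n$ advancing steps. Hence
$$Q(\pi)=4^{-n}\sum_z\Pr(Z=z)\sum_{(b_i)}\prod_{i=1}^nq_i^z(b_i),$$
where $(b_i)$ ranges over the assignments that are nondecreasing along $\pi$. The double sum is the probability that the places of Lemma 2 are nondecreasing along $\pi$. This is at least $P(\pi)$. ∎

*Proof of Corollary 1.* Let $T=\lceil(3n^2(mn+2))^{2+1/\epsilon}\rceil$. Draw $t$ uniformly from $[T]$, run Phrase-Sort on $t-1$ rankings, and freeze the dictionary. The expected cost on a fresh ranking equals the expected average cost of Phrase-Sort over $T$ rankings. For each $m$-mixture $P'$, Proposition 1 supplies $Q$ with
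$$\mathbb E\log(1/Q(\pi))\le H+\mathrm{KL}(P\|P')+2n.$$
Now divide the bound of Theorem 2 by $T$. ∎

## Appendix C: Proofs for Section 5.2

For a fixed set $V$, put $h(V)=|V|+H(\pi|_V\mid Z)$, where the second term is conditional entropy. This quantity is increasing in $V$. In the analysis of Anchor-Sort, $n$ is sufficiently large and $u=|U|\ge r=|R|\ge n/(4\log n)$.

*Proof of Theorem 3.* The fallback to mergesort has probability $\exp(-\Omega(n/\log n))$. Sorting $U_{\ell^*}$ takes expected time $O(n)$. We show that level $\ell$ takes expected time $O(\mathbb Eh(U_\ell))$. By Lemma 2(b), these bounds sum to $O(n+H)$.

*Steps 1 and 2.* By Lemma 3, their expected time is $O(JL_3\log^3n+r)=O(r)$.

We also need the cost of the resulting chain. Let $\lambda_z=\Pr(Z=z)$. The probability that no reference has the current type is
$$\sum_z\lambda_z(1-\lambda_z)^J\le m/J\le1/\log n.$$
Since always $\Psi\le r\log n$, this event contributes at most $r$ to $\mathbb E\Psi(C)$. Otherwise Lemma 6 applies to the first reference of the current type.

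Given the rankings, the average in Step 1, multiplied by the number of blocks, is an unbiased estimate of a reference's expected total cost. It averages at least $\log^3n$ independent variables in $[0,r\log n]$. By Hoeffding's inequality, all $J$ estimates are accurate to within $r$, except with probability $2J/n^2$. On that event the selected reference is within $2r$ of the best one. Therefore, given the sets,
$$\mathbb E\Psi(C)=O(h(R)).$$

*Step 4.* Let $n_j$ be the size of the bucket with anchor $j$, and put $\Phi=\sum_jn_j\log n_j$. This step takes time $O(u+\Phi)$. Lemma 7 gives $\mathbb E\Phi=O(\mathbb Eh(U))$.

*Step 3.* In time $O(r)$, tabulate for each $y\in[r]$ the first item of $C$ whose reference position is at least $y$. The anchor $Y_i$ has reference position at least $y$ exactly when that item exists and equals or precedes $i$. Thus each threshold question takes constant time, and the step takes time $O(u+\log(1/Q_D(\omega)))$.

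Given the sets and references, the training words and the current word are i.i.d., and no word repeats a letter. Apply Lemma 1 with $\epsilon=1$, $|\Sigma|\le2n^2$, and the automaton $Q$ of Lemma 8, which has at most $n^2$ states. Take $T=(6n^5)^3$. Since $t$ is uniform on $[T]$,
$$\mathbb E\log\frac1{Q_D(\omega)}\le2\,\mathbb E\log\frac1{Q(\omega)}+O(\log n)=O(\mathbb Eh(U)+\mathbb E\Phi)=O(\mathbb Eh(U)).$$
All dictionaries, tables and search trees are built in polynomial time. ∎

## Appendix D: Technical Lemmas

### D.1 Lemmas Used for Both Algorithms

Lemma 1 compares the learned automaton with any fixed one.

**Lemma 1.** *Let $\omega_1,\dots,\omega_T$ be nonempty words over $\Sigma$, each of length at most $n$ and without repeated letters. Let $D_t$ be the dictionary obtained from the empty word by updating with the first $t-1$ words. For every automaton $Q$ with at most $S$ states and every $\epsilon\in(0,1]$,*
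$$\sum_t\log\frac1{Q_{D_t}(\omega_t)}\le(1+\epsilon)\sum_t\log\frac1{Q(\omega_t)}+T\log(3|\Sigma|nT)+K^{2+1/\epsilon},$$
*where $K=3|\Sigma|nS$.*

*Proof.* Let $v_1,\dots,v_\kappa$ be the non-final phrases of all $T$ words, so that $1\le\kappa\le nT$. They are distinct: phrases of one word share no letter, and earlier non-final phrases already belong to the dictionary. Each $D_t$ has at most $|\Sigma|(\kappa+1)+1\le3|\Sigma|\kappa$ phrases. The left side is thus at most
$$\kappa\log(3|\Sigma|\kappa)+T\log(3|\Sigma|nT).$$

Let $\bar Q(v)$ be the largest probability, over initial states, that the output of $Q$ begins with $v$. For a fixed initial state and length, these probabilities sum to at most one, so $\sum_j\bar Q(v_j)\le nS$. The Markov property and the AM–GM inequality give
$$\prod_tQ(\omega_t)\le\prod_j\bar Q(v_j)\le(nS/\kappa)^\kappa.$$
Writing $\Lambda=\sum_t\log(1/Q(\omega_t))$, we obtain $\Lambda\ge\kappa\log(\kappa/(nS))$. Hence $\kappa\log(3|\Sigma|\kappa)\le\Lambda+\kappa\log K$. If $\kappa\ge K^{1+1/\epsilon}$, then $\kappa\log K\le\epsilon\Lambda$. Otherwise $\kappa\log K\le K^{2+1/\epsilon}$. ∎

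Lemma 2 is the quantile construction of Ailon et al. (2011), applied within each type.

**Lemma 2.** *For every nonempty $V\subset[n]$ there are random* places *$B_i\in[|V|]$, $i\in V$, that are independent given $Z$ and nondecreasing along $\pi|_V$. Their laws $q_i^z(b)=\Pr(B_i=b\mid Z=z)$ satisfy $\sum_{i\in V}q_i^z(b)=1$. Define the* surprise *$c_i=\log(1/q_i^Z(B_i))$. Then:*

*(a) $\mathbb E\sum_{i\in V}c_i\le H(\pi|_V\mid Z)+2|V|$.*

*(b) If a random set $U$ contains each item with probability $\rho$, then $\mathbb Eh(U)\le\rho(H+4n)$.*

*Proof.* Give item $i$ the key $(X_i,i,\xi_i)$, where the $\xi_i$ are independent and uniform on $[0,1]$. The lexicographic order of the keys is $\pi$, and their laws have no atoms. For each type, cut the key space into $|V|$ consecutive intervals, each containing one key from $V$ in expectation. Let $B_i$ be the interval containing key $i$.

(a) By conditional independence, $\mathbb E\sum_ic_i=H(B\mid Z)$. Given $\pi|_V$, the vector $B$ is determined by a nondecreasing sequence, and there are at most $4^{|V|}$ of these.

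(b) Use the places for $V=[n]$, and fix $U$. The ranking $\pi|_U$ is determined by $(B_i)_{i\in U}$ and one bit for each pair in $U$ that shares a place. The expected number of such pairs is at most $|U|$, because $\sum_jq_j^z(b)=1$. Hence $h(U)\le\sum_{i\in U}(\mathbb Ec_i+2)$. Average over $U$ and use (a). ∎

### D.2 Lemmas for Align

**Lemma 3.** *For any two rankings, Align processes a block, and returns the cost of its output, in expected time $O(L_3)$.*

*Proof.* A point lies in at most five cells at each stage. Since $L_3\ge\sqrt n$, radix sort groups the fragments by cell in time $O(L_3)$. In relative coordinates, the points of a first-stage cell are described by $O(L_1\log L_1)=o(\log n)$ bits. A precomputed table therefore solves each such cell in time proportional to its number of points.

Stage $k$ keeps at most $5L_k^{1/4}$ long chains per chunk. Including sampled points, it produces $O(L_3/\sqrt{L_k})$ fragments in expectation. We show that the optimization on an interval of length $L$ takes time $O(\log^2L)$ per fragment. This suffices because $\log^2L_{k+1}=O(\sqrt{L_k})$.

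Store with each fragment its endpoints, size, range of offsets $y-x$, and the cost of its internal gaps. The cost of a concatenation is the sum of the internal costs, the costs of the two end gaps, and the costs of the gaps between fragments. For a gap between positions $x<x'$, let $A$ be the smallest dyadic interval containing both. No dyadic interval inside the gap crosses the midpoint of $A$. So the gap costs $\alpha(x,A)+\beta(x',A)$, where both terms are computable in time $O(\log L)$.

Process the fragments by their first position, computing the least cost of a concatenation that ends with each. For each $A$, keep a balanced search tree of the processed fragments that end in the left half of $A$. Key it by final $y$-coordinate, and store subtree minima of the cost plus $\alpha$. Create the trees only when needed. Each fragment makes $O(\log L)$ prefix-minimum queries and insertions, each in time $O(\log L)$. ∎

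For the next three lemmas, the current ranking and the reference are independent draws of the same type. Let $B_j$ and $B'_j$ be their places for $V=R$. The *leader* of an occupied place is its item of least surprise in the current ranking, with ties broken by index. A leader $j$ is a *true point* if $B'_j=B_j$. True points have distinct places, so they form a chain. Lemma 4 shows that they leave few long gaps.

**Lemma 4.** *Keep each true point independently with probability $\theta\in(0,1]$. The dyadic intervals of length at least $\theta^{-4}$ that contain no kept point have expected total length $O(h(R))$.*

*Proof.* Condition on the type and the current keys. Call an interval of length $2^s$ *heavy* if at least half of its items have $c_j>s/4$. Summed over $s\ge0$, the heavy intervals have total length at most $2\sum_j(4c_j+1)$. Its expectation is $O(h(R))$ by Lemma 2(a).

An interval that is not heavy has at least $2^{s-1}$ items with $q_j^Z(B_j)\ge2^{-s/4}$. At most $2^{s/4}$ of them share a place, so they occupy at least $2^{3s/4-1}$ places. All but two of these places have all their items inside the interval. If $2^s\ge\theta^{-4}$, their leaders independently become kept true points with probability at least $\theta2^{-s/4}\ge2^{-s/2}$ each. The interval is therefore missed with probability at most $\exp(2-2^{s/4-1})$. This is summable over $s$, and the intervals of each length have total length at most $r$. ∎

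Let $N(b)$ and $N'(b)$ count the items of $R$ with place at most $b$ in the two rankings. If the item at current position $x$ has place $b$, set $\gamma^-(x)=N'(b-1)$ and $\gamma^+(x)=N'(b)$. Both functions are nondecreasing, and every true point satisfies
$$\gamma^-(x)<y\le\gamma^+(x).\tag{1}$$
A $k$-chunk $I$ is *regular* if the numbers $\gamma^\pm(x)-x$, $x\in I$, all lie in an interval of length $w_k$.

**Lemma 5.** *For $k=1,2$, the irregular $k$-chunks have expected total length $O(r/L_k)$. Moreover, $\max_x|\gamma^\pm(x)-x|\le\sqrt n\log n$ with probability at least $1-1/n$.*

*Proof.* Condition on the type, and write $L=L_k$ and $w=w_k$. Call $b_0\in\{0,L,2L,\dots\}$, $b_0<r$, *steady* if both $N(b)-N(b_0)$ and $N'(b)-N'(b_0)$ are within $w/5$ of $b-b_0$ whenever $b_0\le b\le\min(b_0+3L,r)$. These counts are sums of independent indicators with mean $b-b_0$. By Bernstein's inequality, $b_0$ is unsteady with probability $O(Le^{-\Omega(L^{1/3})})=O(L^{-2})$.

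Suppose that a chunk begins at a place in $(b_0,b_0+L]$ with $b_0$ steady. Then all its places are at most $b_0+3L$. A position $x$ with place $b$ satisfies $N(b-1)<x\le N(b)$. Thus each $\gamma^\pm(x)-x$ is within $2w/5+1$ of $N'(b_0)-N(b_0)$, and the chunk is regular.

The chunks beginning in $(b_0,b_0+L]$ have total length at most $L$ plus the number of items in those places. This quantity has second moment $O(L^2)$. By Cauchy–Schwarz, each $b_0$ contributes $O(1)$ to the expected irregular length, which proves the first claim. The second follows from Hoeffding's inequality for $N(b)-b$ and $N'(b)-b$, with a union bound over $b$. ∎

**Lemma 6.** *Running Align on all blocks gives a chain $C$ with $\mathbb E\Psi(C)=O(h(R))$.*

*Proof.* We ignore positions after the last block. We construct chains $W_1,W_2,W_3$ such that $W_k$ is a concatenation of fragments available at stage $k$, where stage 3 is the final step of Align. We use the following observation. Deleting points among the first and last $a$ positions of a dyadic interval $I$ of length $L$ raises $\Psi_I$ by at most
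$$\sum_{2^s\le L}2(a+2^s)\le2a(\log L+1)+4L.\tag{2}$$

Let $W_1$ consist of the true points. Lemma 4 with $\theta=1$ gives $\mathbb E\Psi(W_1)=O(h(R))$. Set $L_0=1$ and $w_0=0$. We maintain that every point of $W_k$ satisfies
$$\gamma^-(x)-4w_{k-1}\le y\le\gamma^+(x)+4w_{k-1}.\tag{3}$$

*Construction of $W_{k+1}$.* Let $I=[x_0,x_1]$ be a regular $k$-chunk whose values $\gamma^\pm(x)-x$ lie in $[o,o+w_k]$. Choose a cell whose range of offsets contains $[o-w_k,o+2w_k]$. Let $f_I$ be the chain computed in this cell, possibly empty. By (3) and $4w_{k-1}\le w_k$, the cell contains every fragment of $W_k$ in $I$, except those reaching into the margins. Applying (2) with $a=5w_k+L_{k-1}$ gives
$$\Psi_I(f_I)\le\Psi_I(W_k)+O(L_k).\tag{4}$$
Call $I$ *good* if it is regular and $|f_I|\ge L_k^{3/4}$. Let $W_{k+1}$ consist of $f_I$ on the good chunks, and of the true points sampled at stage $k$ on the others. It satisfies (3).

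The margins ensure that every point of $f_I$ satisfies $\gamma^+(x_0)<y<\gamma^-(x_1)$. Together with (1) and the monotonicity of $\gamma^\pm$, this shows that $W_{k+1}$ is a chain.

*Cost of $W_{k+1}$.* Suppose that $I$ is regular but not good. At every length $2^s\le L_k^{1/4}/2$, the chain $f_I$ misses at least half of the dyadic subintervals of $I$. Hence $\Psi_I(f_I)\ge L_k\log L_k/10$. Let $\Delta$ be the total length of the chunks that are not good. By (4) and Lemma 5,
$$\mathbb E\Delta\cdot\log L_k=O(\mathbb E\Psi(W_k)+r).$$
The dyadic intervals missed by $W_{k+1}$ are of three kinds.

- Those inside good chunks have total length at most $\Psi(W_k)+O(r)$, by (4).
- The other intervals shorter than $L_k^2$ are covered by chunks that are not good. Their total length is at most $2\Delta\log L_k$.
- Those of length at least $L_k^2$ contain no good chunk, and hence no sampled true point. Lemma 4 with $\theta=L_k^{-1/2}$ bounds their expected total length by $O(h(R))$.

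Thus $\mathbb E\Psi(W_{k+1})=O(\mathbb E\Psi(W_k)+h(R))$ for $k=1,2$, and so $\mathbb E\Psi(W_3)=O(h(R))$.

*Final step.* By (3) and Lemma 5, with probability at least $1-1/n$ all points of $W_3$ satisfy $|y-x|\le2\sqrt n\log n$. In that case, deleting the fragments with a $y$-coordinate outside their block affects only positions within $3\sqrt n\log n$ of the block's ends. By (2), this costs $O(L_3)$ per block, so $\Psi(C)\le\Psi(W_3)+O(r)$. On the remaining event, use $\Psi(C)\le r\log n$. ∎

### D.3 Lemmas for Buckets and Anchors

Recall that $n_j$ is the size of the bucket with anchor $j$ and that $\Phi=\sum_jn_j\log n_j$.

**Lemma 7.** *With expectations that include the choice of $U$ and $R$, we have $\mathbb E\Phi=O(\mathbb E\Psi(C)+\mathbb Eu)$.*

*Proof.* Consider a maximal run of $g$ positions free of $C$ in the part of $[r]$ covered by blocks. For each $2^s\le\min(g,L_3)$, its dyadic subintervals of length $2^s$ cover at least $g-2^{s+1}$ positions. Since $L_3\ge\sqrt n$, the run contributes at least $\frac12g\log g-4g$ to $\Psi(C)$. Fewer than $L_3$ positions follow the last block, and $L_3\log n=O(r)$. So the maximal free runs in all of $[r]$ satisfy $\sum g\log g\le2\Psi(C)+O(r)$.

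The items of $R$ in a bucket consist of its anchor, if any, and one such run, possibly empty. Buckets with $n_j\le4(g+1)$ therefore contribute $O(\Psi(C)+r)$ to $\Phi$. Every other bucket is a stretch of $\pi|_U$ in which less than a quarter of the items belong to $R$. Given $U$ and $\pi$, membership in $R$ is decided by fair coins. By Hoeffding's inequality, all such stretches together contribute at most $u\sum_{l\ge1}e^{-l/8}\,l\log l=O(u)$ in expectation. ∎

The last lemma holds however the reference and the chain are selected.

**Lemma 8.** *Fix $U$, $R$ and the references. There is an automaton $Q$ with at most $mn+2$ states such that the word $\omega=((i,Y_i))_{i\in U}$ satisfies $\mathbb E\log(1/Q(\omega))=O(h(U)+\mathbb E\Phi)$.*

*Proof.* Use the places and surprises for $V=U$, and set $q_0^z=0$. For $j\in U\cup\{0\}$, define
$$p_i^z(j)=\frac1{2(u+1)}+\frac12\sum_{b\ge b'}\frac{q_i^z(b)\,q_j^z(b')}{(1+b-b')(2+b-b')}.$$
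These numbers sum over $j$ to at most one, because $\sum_jq_j^z(b')=1$. Let $Q$ choose $z$ uniformly and then, for each $i\in U$ in order, print $(i,j)$ with probability $p_i^z(j)$. Then
$$\log(1/Q(\omega))\le\log m+\sum_i\log(1/p_i^Z(Y_i)).$$

Items with anchor $0$ contribute at most $n_0\log(2u+2)\le n_0\log n_0+O(u)$. An item $i$ with anchor $j\ne0$ contributes at most
$$2+c_i+2\log(2+B_i-B_j)+\min(c_j,\log u).\tag{5}$$
By Lemma 2(a), the first two terms of (5) have expected sum $O(h(U))$.

For the third term, let $d_j$ be the largest value of $B_i-B_j$ in the bucket of $j$. Buckets are consecutive along $\pi$, so $\sum_jd_j\le u$. Since $n_j\log(2+d_j)\le n_j\log n_j+n_j+d_j$, the third terms sum to $O(\Phi+u)$.

For the fourth term we use the usual first-moment bound for increasing subsequences (Hammersley, 1972). Fix the type, a reference, and an integer $1\le t\le\log u$. Let $l=\lceil8u2^{-t/2}\rceil$, and suppose that $l\le u$. The places of a chain are nondecreasing in the reference order. So the probability that some chain has $l$ items of surprise at least $t$ is at most
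$$\binom ul\binom{2u}l2^{-tl}\le\left(\frac{2e^2u^22^{-t}}{l^2}\right)^l\le4^{-l}\le4^{-8\sqrt u}.$$
If $l>u$, there is no such chain. Take a union bound over $t$ and the $J$ references. With probability at least $1-1/n$, every chain has at most $8u2^{-t/2}$ items of surprise at least $t$, for all these $t$. On this event, separating the buckets with $n_j\le2^{t/4}$ from the others gives
$$\sum_{j\in C}n_j\min(c_j,\log u)\le u+\sum_{t\ge1}\Big(8u2^{-t/4}+\sum_jn_j\mathbf 1\{n_j>2^{t/4}\}\Big)\le O(u)+4\Phi.$$
Otherwise the left side is at most $u\log u$, which contributes $O(u)$ in expectation. ∎

## Appendix E: Useful Bounds

**Proposition 2** (Gilbert and Moore, 1959). *Given ordered answers with rational weights $p_g\ge0$ summing to at most one, one can build in polynomial time a tree of threshold questions that finds each $g$ within $\log(1/p_g)+2$ questions.*

*Proof.* Represent $g$ by $\sum_{g'<g}p_{g'}+p_g/2$, and bisect $[0,1]$ repeatedly. All other representatives are at distance at least $p_g/2$, so $\lfloor\log(1/p_g)\rfloor+2$ bisections isolate $g$. When several remaining representatives all coincide, their weights are zero, and we finish by ordinary binary search. ∎

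**Proposition 3** (Hoeffding and Bernstein). *An average of $k$ independent variables in $[0,a]$ exceeds its mean by $\delta$ or more with probability at most $e^{-2k\delta^2/a^2}$, and likewise for the lower tail. A sum of independent indicators with mean $\mu$ differs from $\mu$ by more than $\delta$ with probability at most $2e^{-\delta^2/(2\mu+\delta)}$.*
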